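# On Polynomial-Time Summaries for Two-Variable Role Logic with Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fragment RL² of role logic, equivalently two-variable logic with counting, extended with any number of possibly overlapping acyclic lists. Structures are finite, and predicates are unary or binary. We show that any two sentences without a common model are separated by a polynomial-time property of their shared vocabulary. Hence a property is in P whenever both it and its complement have certificates checkable in this logic.

The separating properties compose, so every valid claim about a non-recursive program over the logic has a modular proof with polynomial-time procedure summaries. Such summaries cannot always be written in first-order logic with transitive closure. Under a learning-parity-with-noise assumption, polynomial-time separation fails for the decidable extension of RL² by one equivalence relation.

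## 1 Introduction

**Hidden state.** Kuncak and Rinard [19] verify heap programs by translating statements into RL², a decidable logic with the expressive power of two-variable logic with counting, C². Sequential composition introduces fresh predicates for intermediate states. A procedure therefore denotes an existential second-order property of its initial and final states, and modular verification replaces this property by a *summary*.

In [19], summaries come from the programmer or from a search through a finite set of formulas. This leaves open what kind of summary a correct program may need. The exact meaning of the procedure always suffices, but it can be NP-complete to evaluate.

**Certificates and algorithms.** A summary is a Craig interpolant between a procedure and its context. For first-order logic over finite structures, polynomial-time interpolants would imply NP ∩ coNP = P [9, 12]. For two variables without counting, the finite model property and Craig's theorem give first-order interpolants. With counting this argument fails, because a claim can hold on all finite heaps by Hall's theorem or by linear algebra modulo 2.

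**Lists.** Shape analysis also needs properties that are not first-order, the most basic being that a field forms acyclic lists. The number of such constraints cannot be bounded in advance. Each intermediate state has its own lists, and lists in different states share edges. Even without counting, a decision procedure for finite satisfiability with arbitrarily many lists appeared only recently [13].

**Contributions.** All results concern finite structures with unary and binary predicates.

1. We prove polynomial-time interpolation for RL² with arbitrarily many lists (Theorem 10). Consequently, every good characterization in the sense of Edmonds [8], and every min–max theorem, that can be stated in this logic yields a polynomial-time algorithm (Corollaries 11 and 12).
2. We prove that polynomial-time summaries are complete for the modular verification of non-recursive programs over this logic (Theorem 9).
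3. We show that fixed-point logic with counting cannot express the required summaries (Proposition 13). Assuming that learning parity with noise rate $1/(10\sqrt n)$ is hard, we show that one hidden equivalence relation destroys polynomial-time interpolation (Theorem 14).

The degree of the polynomial depends on the sentences and is very large. We do not treat recursion or branching trees.

## 2 Example

**A counting argument.** Consider sets of clients and servers, with a relation saying which server can handle which client. A procedure `assign` guesses a local field that maps the clients injectively to suitable servers, and blocks if there is none. A procedure `audit` guesses a set of clients that has fewer suitable servers than members, and then reports an error. Both are expressible in RL², since a local injection can witness the comparison of sizes.

On finite heaps, `assign; audit` never reports an error. By Hall's theorem, the only assertion on the visible state that fits between the two calls says that the clients can be matched. A general construction of summaries must therefore solve bipartite matching.

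**A sign argument.** Let $a,b,c$ be bijections between two disjoint sets of size $n$. Using lists, we can require that any two of them together form a single cycle. Then $b^{-1}a$, $c^{-1}b$ and their product $c^{-1}a$ are all $n$-cycles, and comparing signs shows that $n$ is odd. This observation goes back to Kotzig. The three requirements may come from three different procedures, so summaries must also carry information about signs of permutations.

## 3 A Recipe for Summaries

We put sentences into a normal form, view its models as solutions of a constraint problem, and relax that problem by linear equations.

### 3.1 Role Logic with Lists

All structures are finite and nonempty. Since RL² and C² are equivalent [19, Section 4], we use the variables $x,y$ and the quantifiers $\exists^{\ge c}$ for $c\ge1$.

The logic $\mathrm{RL}^2_{\rm ls}$ adds a sentence $\mathsf{lists}(F)$ for every formula $F(x,y)$. It says that the relation defined by $F$ has no cycle and has in-degree and out-degree at most one. The construct may be negated, nested, and used any number of times.

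For a sentence $\varphi$ and a vocabulary $\sigma$, let $[\varphi]_\sigma$ be the class of $\sigma$-structures that have an expansion satisfying $\varphi$. Examples include the 3-colorable graphs and the Hamiltonian graphs.

### 3.2 Normal Forms

A *normal form* $\Phi$ consists of:

- unary function symbols $f_1,\dots,f_m$;
- $r$ designated pairs $(g,g^-)$ of these symbols, called *rings*;
- a quantifier-free formula $\beta(x,y)$ whose atoms are $U(u)$, $R(u,v)$, $u=v$ and $f_j(u)=v$, with $u,v\in\{x,y\}$.

A *model* of $\Phi$ has total functions and satisfies $\forall x\forall y\,\beta$. In addition, for each ring, $g$ is a cyclic permutation of the whole universe and $g^-$ is its inverse.

**Lemma 1.** *From an $\mathrm{RL}^2_{\rm ls}$ sentence $\varphi$ one can compute a normal form whose models have exactly the models of $\varphi$ as reducts.*

*Proof.* We replace innermost subformulas by fresh unary predicates $H$. Let $F$ be quantifier-free.

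For $\exists^{\ge c}y\,F$, introduce functions $f_1,\dots,f_c$. Require that if $H(x)$ holds, their values at $x$ are distinct witnesses. Require that if $H(x)$ fails, every witness is the value of one of the first $c-1$ functions. Both conditions are universal and use only the permitted atoms. Quantifiers on $x$ are symmetric.

For $\mathsf{lists}(F)$, make $H$ constant and introduce a ring $(g,g^-)$ and a set $U$. If $H$ holds, require that $F$ is a proper subset of the graph of $g$. Otherwise, require that a degree bound fails, or that $U$ is nonempty and each of its elements has an $F$-successor in $U$. These are C² conditions, so the first rule applies to them. ∎

### 3.3 Stars and Fragments

Fix $\Phi$ and a $\sigma$-structure $\mathfrak A$ with universe $A$ of size $n$. Predicates outside $\sigma$ are *hidden*. A *star* at $a\in A$ specifies:

- the values of the hidden atoms $U(a)$ and $R(a,a)$;
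- the *targets* $f_1(a),\dots,f_m(a)\in A$;
- for each ring, a *position* $\ell(a)\in\mathbb Z_n$.

For each ring we use the condition
$$g(a)=b\iff \ell(b)=\ell(a)+1\iff g^-(b)=a. \tag{1}$$

A star must satisfy $\beta(a,a)$, and (1) with $b=a$. Stars at $a\ne b$ are *compatible* if their positions differ in each ring, (1) holds in both directions, and the hidden atoms between $a$ and $b$ can be chosen to satisfy $\beta(a,b)\wedge\beta(b,a)$.

An *assignment* chooses stars at some elements, and its size is the number of those elements. A *fragment* is a pairwise compatible assignment. A fragment with domain $A$ exists exactly when $\mathfrak A$ expands to a model of $\Phi$.

### 3.4 Summaries of Level $k$

**Definition 2.** A *$k$-family* is a nonempty set $\mathcal F$ of fragments of size at most $2k$, closed under restriction, with the following property. For each $\alpha\in\mathcal F$ of size at most $k$, the system below has a nonnegative rational solution and also has an integer solution. Its unknowns $x_s$ are indexed by the assignments of size at most $k$.
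$$
\begin{aligned}
x_\emptyset&=1,\\
x_s&=\textstyle\sum_{u\text{ a star at }a}x_{s\cup\{a\mapsto u\}} &&\text{for } |s|<k,\ a\notin\operatorname{dom}s,\\
x_s&=0&&\text{unless }\alpha\cup s\in\mathcal F.
\end{aligned}\tag{2}
$$
The *summary* $\langle\Phi\rangle_k^\sigma$ is the class of $\sigma$-structures that have a $k$-family.

The integer solution may have negative entries. By (2), each member of $\mathcal F$ of size at most $k$ can be extended within $\mathcal F$ to any further element.

**Lemma 3.** *Fix $k\ge1$.*

*(a) The class $\langle\Phi\rangle_k^\sigma$ is decidable in polynomial time.*

*(b) It contains every $\sigma$-structure that expands to a model of $\Phi$.*

*(c) If $\sigma'\subseteq\sigma$, the $\sigma'$-reducts of its members belong to $\langle\Phi\rangle_k^{\sigma'}$.*

*(d) If $\Phi_1$ and $\Phi_2$ share no functions and no hidden predicates, then $\langle\Phi_1\rangle_k^\sigma\cap\langle\Phi_2\rangle_k^\sigma\subseteq\langle\Phi_1\wedge\Phi_2\rangle_k^\sigma$.*

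*Proof.* (a) Start with all fragments of size at most $2k$, of which there are polynomially many. Repeatedly delete any $\alpha$ that fails one of the two tests, together with its extensions. No member of a $k$-family is ever deleted, and a nonempty remainder is a $k$-family. Both tests take polynomial time [25].

(b) Take the restrictions of a fragment with domain $A$.

(c) Record in each star the true values of the newly hidden atoms.

(d) A star for the conjunction is a pair of stars, and compatibility is checked componentwise. Take all pairs of members of the two families that have equal domains. The products $x_{(s_1,s_2)}=x_{s_1}x_{s_2}$ solve (2). ∎

## 4 Summaries and their Soundness

A structure in a summary need not expand to a model. We show that it nevertheless guarantees a model on some other universe.

**Theorem 4.** *From a normal form $\Phi$ one can compute $k_0$ such that, if $\langle\Phi\rangle_k^\sigma$ is nonempty for some $\sigma$ and some $k\ge k_0$, then $\Phi$ has a finite model.*

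Fix a structure $\mathfrak A$ and a $k$-family $\mathcal F$. We define $k_0\ge4$ in Section 4.2. If $n\le k$, extension gives a fragment with domain $A$, so we assume $n>k$.

The proof extracts a bounded core from $\mathcal F$ and adds many copies of the frequent local configurations. The rational solution shows that these copies can be multiplied freely. The integer solution supplies the congruences needed to connect them.

### 4.1 Links and Profiles

The *kind* of a star at $a$ records all atoms $U(a)$, $R(a,a)$ and $f_j(a)=a$ in the vocabulary of $\Phi$. It also records the partition of the remaining function indices according to equality of targets. The blocks of this partition are the *ports*. Kinds do not record positions.

For stars of kinds $\kappa,\lambda$ at $a\ne b$, the *link* from $a$ to $b$ is
$$\pi=(\kappa,I,J,\lambda),\qquad I=\{j:f_j(a)=b\},\quad J=\{j:f_j(b)=a\}.$$
Its *reverse* is $\bar\pi=(\lambda,J,I,\kappa)$. A link is *two-way*, *one-way* or *silent* according as two, one or none of $I,J$ are nonempty. It is *legal* if it occurs in some fragment.

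To construct a model, it suffices to give each element of a finite set the kind of some star, and to give its ports distinct targets other than itself, so that all links are legal and each ring is one cycle. We can then copy the binary atoms on each pair from a witness to the legality of its link. By (1), legal links also make $g^-$ the inverse of $g$.

An element is *complete* in a fragment if it and all its targets are in the domain. The *type* of one of its ports is then the link to that port's target. Its *profile* consists of its kind and the types of its ports. Profiles range over a finite set $T$ computable from $\Phi$.

For a vector $y$ indexed by $T$ and a two-way type $\pi$, let $|y|_\pi$ be the sum of $y_t$ over the profiles $t$ that have a port of type $\pi$. An integer vector $y$ is *balanced* if $|y|_\pi=|y|_{\bar\pi}$ for all such $\pi$, and $|y|_\pi$ is even when $\pi=\bar\pi$.

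Let $\alpha\in\mathcal F$ have size at most $k-4(m+1)$. A *view* of a set $D$ of at most four elements is an assignment $s$ with $\alpha\cup s\in\mathcal F$ whose domain consists of $D$ and the targets of $D$. Given a solution $x$ of (2) and a function $F$ on the views of $D$, put
$$\mathrm E[F]=\sum_s x_sF(s).$$
By (2), $\mathrm E[1]=1$, and enlarging $D$ does not change $\mathrm E[F]$. Define the *mass* of a profile by
$$X_t=\sum_{a\in A}\mathrm E[a\text{ has profile }t].$$
Splitting according to the target of a port gives
$$|X|_\pi=\sum_{a\ne b}\mathrm E[\text{the link from $a$ to $b$ is }\pi].$$
Exchanging $a$ and $b$ shows that $|X|_\pi=|X|_{\bar\pi}$, and that $X$ is balanced when $x$ is integral.

### 4.2 The Core

By Stiemke's theorem of the alternative [25], each $T'\subseteq T$ satisfies one of the following:

1. Some balanced $h\in\mathbb N^T$ has support exactly $T'$. (Doubling $h$ meets the parity conditions.)
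2. Some integer combination $\sum_t w_ty_t$ of the forms $|y|_\pi-|y|_{\bar\pi}$ has $w_t\ge0$ on $T'$, and $w_t\ge1$ for some $t\in T'$.

Choose one form for each $T'$ of the second sort, and let $B\ge1$ bound all the numbers $|w_t|$. Put
$$\Lambda=(B+m)|T|+4m+2,\qquad N=\Lambda^{|T|+1},\qquad k_0=(m+1)(N|T|+4).$$

Given a set $T_+$ of *common* profiles, call a kind *large* if it is the kind of a common profile, and *small* otherwise.

**Lemma 5.** *There are $\alpha\in\mathcal F$ of size at most $k-4(m+1)$, a nonempty set $K$ of elements complete in $\alpha$, and $T_+\subseteq T$ such that:*

*(a) every view of an element outside $K$ gives it a common profile;*

*(b) some balanced $h\in\mathbb N^T$ has support $T_+$;*

*(c) each $t\in T_+$ is the profile in $\alpha$ of an element $a_t\notin K$ that is not a target of any element of $K$ of small kind;*

*(d) the silent link between any two large kinds is legal.*

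*Proof.* Start with $\alpha=\emptyset$, and let $n_t$ count its complete elements of profile $t$. Suppose that some element not yet complete has a view giving it a profile $t$ with $n_t<N$. Add that view to $\alpha$, and repeat. The process stops within $N|T|$ steps.

One of the intervals $[\Lambda^j,\Lambda^{j+1})$ with $0\le j\le|T|$ contains no $n_t$. Let $T_+=\{t:n_t\ge\Lambda^{j+1}\}$. Let $K$ consist of the complete elements whose profiles are outside $T_+$, together with one arbitrary complete element.

For $t\notin T_+$ we have $n_t<\Lambda^j<N$. Since the process stopped, only elements already complete in $\alpha$ have views of profile $t$. This proves (a), and shows that $X_t=n_t$ for these profiles.

For the nonnegative solution, $X_t\ge n_t$ for every $t$. If $T_+$ satisfied alternative 2, then
$$0=\sum_t w_tX_t\ge\Lambda^{j+1}-B|T|\Lambda^j>0.$$
This proves (b).

The elements of $K$ of small kind have at most $m|T|\Lambda^j$ targets, and $K$ has at most one element of common profile. This proves (c).

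For (d), choose disjoint sets of $2m+1$ elements of the two kinds in $\alpha$. At most $2m(2m+1)$ of the $(2m+1)^2$ links between them are not silent. ∎

We fix these objects and call $K$ the *core*. Any star in a view extends to a view of its own element. Hence, by (a), stars of small kind occur only at core elements. We call these elements *small*.

Let $\Pi$ be the set of two-way port types of common profiles. By (b) it is closed under reversal, so its types involve only large kinds. A *core port* is a two-way port of an element of $K$ whose target is outside $K$. By (a), its type belongs to $\Pi$.

From now on $\mathrm E$ refers to an integer solution. For $t\in T_+$ put
$$z_t=\sum_{a\notin K}\mathrm E[a\text{ has profile }t],\qquad y=z+2Mh,$$
where $M$ is a sufficiently large integer. Our universe will consist of $K$ and $y_t$ new elements of profile $t$ for each $t\in T_+$. We call the new elements *tiles*.

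Consider the core ports together with the two-way ports of tiles. Since $X$ and $h$ are balanced, these include equally many ports of types $\pi$ and $\bar\pi$, and an even number when $\pi=\bar\pi$.

An *assembly* is a partial matching of these ports that pairs reverse types. It is *closed* if every port is matched. It is *simple* if, together with the two-way links inside $K$, it forms a graph without loops or parallel edges.

### 4.3 Tracks

Fix a ring $(g,g^-)$. The port of an element that contains $g$ is its *exit*, and the port that contains $g^-$ is its *entry*. By (1) and $n\ge3$, these are distinct two-way ports, and reversal exchanges exit types with entry types.

Form a directed multigraph on the exit types in $\Pi$. Each common profile is an arc from the reverse of its entry type to its exit type. The vector $h$ is a circulation that is positive on every arc, so every connected component is strongly connected.

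A *track* is the set of vertices of such a component, together with their reverses. Different rings may generate the same track. Tracks have two properties.

- A common profile has either zero or two ports with types in a given track.
- No track properly contains another. Indeed, suppose $C'\subseteq C$. A profile with a port in $C'$ has two such ports, and these must be its two ports in $C$. Connectedness of $C$ now gives $C'=C$.

**Lemma 6.** *For each track $C$ there is a nonempty perfect matching $\mu_C$ of the core ports with types in $C$, with the following property. For every ring generating $C$, each pair of $\mu_C$ consists of the exit of some $u\in K$ and the entry of the next core element in that ring's cyclic order of positions.*

*Proof.* Start at a core port with type in $C$ and take a view of its target. In this view the target has two ports in $C$, and one of them leads back. Follow the other. If the next element is outside $K$, keep only $\alpha$ and the last two stars, extend to a view of the new element, and continue.

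For any ring generating $C$, positions along this walk either always increase by one or always decrease by one. A star compatible with $\alpha$ has the position of a core element exactly when it is at that element. The walk therefore ends at the next core element in the corresponding direction, entering through a core port in $C$.

The same walk serves every ring that generates $C$, so all these rings define the same matching. Starting the walk at $a_t$, for a profile $t$ with ports in $C$, shows that the matching is nonempty. ∎

For each track choose one generating ring. The words exit, entry and position will refer to that ring.

In an assembly, join two ports with types in $C$ if they are matched or belong to the same tile. The resulting components are the *$C$-strands*. A closed assembly is *correct* if, for every track $C$, its $C$-strands are exactly paths connecting the pairs of $\mu_C$.

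In a correct assembly each ring is a single cycle. It leads from each core element to the next, directly or along a strand, and every tile lies on one of these strands.

### 4.4 Parity

In a closed assembly, add the pairs of $\mu_C$ to the $C$-strands, and let $\operatorname{cyc}_C$ be the number of resulting cycles. The next lemma shows that sign arguments such as the one in Section 2 do not obstruct our construction.

**Lemma 7.** *Let $Z$ be a set of tracks such that every type belongs to an even number of them. In every closed assembly,*
$$\sum_{C\in Z}\operatorname{cyc}_C\equiv\sum_{C\in Z}|\mu_C|\pmod 2.$$

*Proof.* All counts are modulo 2. An *end* is a port together with a track in $Z$ that contains its type. An *outer step* goes from an exit end to the matched entry end of the same track. An *inner step* goes from an entry end to the exit end of the same track on the same tile, or to its partner under $\mu_C$. Each sort of step is a perfect matching of the ends. Together they form the cycles being counted.

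For a linear order on the ends, let $W$ be the number of backward steps plus the number of crossing pairs of steps of the same sort.

*Step 1: $W$ is independent of the order.* Steps $pp'$ and $qq'$ cross exactly when an odd number of the comparisons
$$p<q,\qquad p<q',\qquad p'<q,\qquad p'<q'$$
hold. Suppose two orders disagree on $\Delta$ pairs of ends. Fix a sort of step, and group those pairs by the one or two steps that contain them. The contribution of this sort to $W$ changes by $\Delta$. There are two sorts, so $W$ changes by $2\Delta\equiv0$.

List the cycles one after another, each in its own direction. There is one backward step per cycle and no crossing. Thus $W=\sum_{C\in Z}\operatorname{cyc}_C$.

*Step 2: $W$ is an affine function of the profile counts.* Use the *block order*, in which the core forms one block and each tile forms a further block. Inside a block, order the ends first by port and then by track. The ports of a tile are ordered by a fixed order on types.

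Inner steps stay inside blocks. They contribute a constant for the core and, for each tile, an amount determined by its profile.

The outer steps along one edge form a bundle of even size. Between two bundles either all pairs cross or none do, so the contribution is even. Within a bundle all pairs cross. Its numbers of steps in the two directions have equal parity, so it does not matter which of its two ports comes first. The contribution of a bundle therefore depends only on its pair of types $\{\pi,\bar\pi\}$. These types are distinct for a nonempty bundle, and we charge the contribution to the port of a fixed one of them.

Hence $W=L(y)$ for an affine function $L$ over $\mathbb Z_2$ that does not depend on the assembly. Since $y\equiv z$, it remains to compute $L(z)$.

*Step 3: the same count for the integer solution.* Consider all triples $(a,C,\varepsilon)$ with $a\in A$, $C\in Z$ and $\varepsilon\in\{\text{entry},\text{exit}\}$. Such an end is *present* in a view if the indicated port has type in $C$ and does not join two core elements.

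A view of $a$ determines whether the end is present, and determines its inner and outer partners. In any view that also covers a partner, the partner is present and the relationship is symmetric. We use two orders on present ends.

- The block order is as above, with the elements outside $K$ in any fixed order.
- The *position order* sorts first by track. Fix $u_0\in K$. Within a track, give the exit at $a$ the number $2(\ell(a)-\ell(u_0))$ and the entry at $a$ that number minus one, both reduced to $\{0,\dots,2n-1\}$.

Both are linear orders on the present ends of any set of at most four elements, in each view of that set. Define $\widetilde W$ like $W$, summing over all potential steps and pairs of steps, with each indicator replaced by its value under $\mathrm E$.

Step 1 remains valid for $\widetilde W$. Put
$$\Delta=\sum_{\{p,q\}}\mathrm E[p,q\text{ are present and the two orders disagree on them}].$$
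For a fixed sort, split each term according to the partners of $p$ and $q$, and group the terms by their one or two steps. The identity needed for each group concerns at most four elements and holds in every view of them. It therefore holds under $\mathrm E$.

Step 2 also remains valid. The inner steps of an element outside $K$ contribute the same function of its profile as before. Group the outer steps by pairs of elements. Crossings between two such groups cancel in every view. Charge each group's own contribution to the endpoint with the chosen type and sum over the other endpoint. This again gives the same function of profiles as before. Thus $\widetilde W=L(z)$ in the block order.

In the position order, every step outside the matchings $\mu_C$ goes forward between consecutive numbers and so crosses nothing. The steps of $\mu_C$ go backward and span disjoint intervals. They are present in every view. Hence $\widetilde W=\sum_{C\in Z}|\mu_C|$, which completes the proof. ∎

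### 4.5 Assembling the Rings

**Lemma 8.** *For sufficiently large $M$ there is a simple, closed, correct assembly.*

*Proof.* We build a bounded reserve, match almost all other ports greedily, and use the reserve to repair the result. A port is *free* if it is neither matched nor reserved.

*Joining two strands.* Let $p$ be a free exit and $p'$ a free entry of a track $C$. In the multigraph of $C$, choose a walk from the type of $p$ to the reverse of the type of $p'$. Make it visit every vertex and use at least two arcs. Connect $p$ to $p'$ by the corresponding chain of unused tiles.

This joins the two $C$-strands and preserves simplicity. For any other track $C'$, some edge of the chain has type outside $C'$, since $C\not\subseteq C'$. A $C'$-strand ending at $p$ or $p'$ is therefore only prolonged to a new free port. No old $C'$-strands are joined, and no $C'$-cycle appears.

*The reserve.* Fix an even number $q\ge m(m+1)+r+5$, and let $Y=\Pi\times\{1,\dots,q\}$. Let $Y_C^+$ and $Y_C^-$ be the indices whose types are entries and exits of $C$, respectively. These two sets have equal size. Put
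$$\Gamma=\prod_C\operatorname{Alt}(Y_C^+).$$

A *left row* is a family of unmatched ports indexed by $Y$, where index $(\pi,i)$ has type $\pi$. A *right row* uses type $\bar\pi$ instead. We can plug a right row into a left row, index by index.

For $\gamma\in\Gamma$, a *$\gamma$-box* consists of a left row and a right row. Its $C$-strands connect left $v$ to right $\gamma_C(v)$ for $v\in Y_C^+$, and right $v$ to left $v$ for $v\in Y_C^-$. Plugging boxes together composes their permutations.

The *cap* is a left row with the following strands for each $C$. All pairs of $\mu_C$ but one are connected by strands. The two ports of the remaining pair are connected to the cap. If we count that pair as a connection, the strands match the cap's ports $Y_C^+$ bijectively with its ports $Y_C^-$.

Alternating groups of degree at least five are perfect, so every $\gamma\in\Gamma$ is a product of commutators. Choose one such word for each $\gamma$. The letters of each word can also be ordered to give the identity. We take one box for every occurrence of a letter in these words. Using all the boxes in a suitable order, we can then obtain any element of $\Gamma$.

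To build the boxes and the cap, reserve each required port on its own unused tile. Every strand starting at a reserved port or a core port now has a free end. For a core port, that end is the port itself. The specifications above pair these strands, always a free exit with a free entry. Join the pairs one at a time. The strands still waiting keep their free ends, possibly at new ports.

Finally, attach unused tiles at free ports until no free port lies on a reserved tile or on a neighbor of one. Reserved tiles are pairwise nonadjacent. No strand is a cycle, and a strand with one free end has both ends free. The number of tiles used is independent of $M$.

*The greedy phase.* For large $M$ there are at least $q$ free ports of each type. Their numbers are still balanced, because each row has $q$ ports of every type.

While more than $q$ free ports have type $\pi$, choose one of them, $p$, and match it with a free port of type $\bar\pi$. Avoid the at most $m(m+1)$ ports on the same or an adjacent element. Also avoid the at most $r$ other ends of strands at $p$. This preserves simplicity and creates no cyclic strand. Exactly $q$ free ports of each type remain, and we index them as a right row.

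*The repair.* Plug this row into the sequence of boxes, and plug the result into the cap. The assembly is closed. It is simple, because each new edge has an endpoint on a reserved tile, that tile had only one unmatched port, and its neighbors had none.

If the boxes compose to $\gamma$, then
$$\operatorname{cyc}_C=|\mu_C|-1+\text{the number of cycles of }\eta_C\gamma_C.$$
Here $\eta_C$ is the permutation of $Y_C^+$ obtained by passing through the cap and then through the strands left by the greedy phase. It does not depend on the order of the boxes.

Take $\gamma=1$, and let $\delta_C=\operatorname{cyc}_C-|\mu_C|$ modulo 2. For each type $\pi$, let $v_\pi$ be the indicator vector of the tracks that contain $\pi$. By Lemma 7, $\delta$ is orthogonal to every vector that is orthogonal to all the $v_\pi$. Hence $\delta$ lies in their span.

Exchanging the indices of two remaining ports of type $\pi$ multiplies $\eta_C$ by a transposition exactly when $\pi\in C$. It therefore adds $v_\pi$ to $\delta$, and so we can arrange that $\delta=0$. Each $\eta_C$ then has an odd number of cycles, and hence the sign of a full cycle.

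Choose $\gamma\in\Gamma$ so that every $\eta_C\gamma_C$ is a full cycle, and order the boxes accordingly. For each track $C$, every cycle now contains exactly one pair of $\mu_C$. The assembly is correct. ∎

### 4.6 Completing the Model

Lemma 8 and the links inside $K$ give targets to all two-way ports and make each ring one cycle. It remains to treat the one-way ports.

**Links involving a small element.** Give every element of the new universe a source view. A core element uses its own view. For each $b\notin K$ that is a target of a small element, choose a view of $b$ and assign it to a separate tile $v_b$ of the same profile. Every other tile of profile $t$ uses the view of $a_t$.

A port that requires a target of small kind receives the target it has in the source view. A small element keeps its targets in $K$, and replaces each target $b\notin K$ by $v_b$. By Lemma 5(c), the link between any element and a small element is now the link between its source and that small element. It is therefore legal.

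**Links between large kinds.** Split the tiles into groups $V_0,V_1,V_2$, each containing more than $m$ tiles of every large kind. For a remaining port of a tile in $V_i$, choose a target of the required kind in $V_{i+1\bmod 3}$. For a remaining port of a core element, choose it in $V_0$. Always avoid the element's other targets.

The chosen target does not point back, so the link is the prescribed one-way type. Two-way links also have their prescribed types. All other links between large kinds are silent, and are legal by Lemma 5(d). This proves Theorem 4. ∎

## 5 Applications and Limits of Summaries

### 5.1 Modular Verification

We describe programs by Horn clauses, as in [24]. Each procedure $P$ has a vocabulary $\sigma_P$ for its parameters and its initial and final states. Its body is a finite set of clauses
$$P\ \Leftarrow\ \chi\wedge Q_1(\rho_1)\wedge\dots\wedge Q_j(\rho_j).$$
Here $\chi$ is an $\mathrm{RL}^2_{\rm ls}$ sentence over some $\tau\supseteq\sigma_P$, and $\rho_i$ injectively renames $\sigma_{Q_i}$ into $\tau$. Expanding the disjunctions in the translation of [19, Section 5.1] gives such clauses, with the intermediate states in $\tau\setminus\sigma_P$.

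An assignment of classes $\theta_P$ to procedures is *inductive* if every clause is valid for it. That is, if a $\tau$-structure satisfies $\chi$ and its reducts along the $\rho_i$ lie in the $\theta_{Q_i}$, then its $\sigma_P$-reduct lies in $\theta_P$. The *meaning* of the program is the least inductive assignment.

A *claim* is a distinguished procedure $\mathsf{error}$, and it is *valid* if its meaning is empty. For example, conformance of $P$ to a specification $S$ is expressed by $\mathsf{error}\Leftarrow\neg S\wedge P$.

**Theorem 9.** *Every non-recursive $\mathrm{RL}^2_{\rm ls}$ program with a claim valid on finite structures has an inductive assignment of polynomial-time classes with $\theta_{\mathsf{error}}=\emptyset$. Algorithms for these classes can be computed from the program.*

*Proof.* Define a finite set $\mathcal N_P$ of normal forms by induction on the call graph. For each clause of $P$ and each choice of $\Phi_i\in\mathcal N_{Q_i}$, conjoin the normal form of $\chi$ with copies of the $\Phi_i$. Rename the visible symbols of $\Phi_i$ by $\rho_i$, and make all its other symbols fresh. The structures that expand to a model of some member of $\mathcal N_P$ form the meaning of $P$.

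No member of $\mathcal N_{\mathsf{error}}$ has a model. Choose $k$ at least as large as the bound of Theorem 4 for each of them, and put
$$\theta_P=\bigcup_{\Phi\in\mathcal N_P}\langle\Phi\rangle_k^{\sigma_P}.$$
These classes are in P by Lemma 3(a), and $\theta_{\mathsf{error}}=\emptyset$ by Theorem 4.

Suppose a $\tau$-structure satisfies the right side of a clause. By Lemma 3(b), it lies in the summary of the normal form of $\chi$. By assumption, for each $i$ it lies in the summary of the copy of some $\Phi_i\in\mathcal N_{Q_i}$. Lemma 3(d) puts it in the summary of their conjunction. Lemma 3(c) then puts its reduct in $\theta_P$. ∎

### 5.2 Interpolation and Good Characterizations

**Theorem 10.** *Let $\varphi,\psi$ be $\mathrm{RL}^2_{\rm ls}$ sentences that share only predicates in $\sigma$ and have no common finite model. Then some polynomial-time class of $\sigma$-structures contains $[\varphi]_\sigma$ and is disjoint from $[\psi]_\sigma$. An algorithm for it can be computed from $\varphi$ and $\psi$.*

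*Proof.* Apply Theorem 9 to $P\Leftarrow\varphi$ and $\mathsf{error}\Leftarrow\psi\wedge P$. ∎

**Corollary 11.** *If a class of finite structures and its complement both have the form $[\varphi]_\sigma$ with $\varphi$ in $\mathrm{RL}^2_{\rm ls}$, then the class is in P. The same holds within the class of structures with any fixed number of built-in successor relations.*

*Proof.* Rename the hidden predicates apart and apply Theorem 10. For the second statement, add the successor axioms to both sentences. A relation $f$ is the successor relation of a linear order exactly when $\mathsf{lists}(f)$ holds and exactly one element has no $f$-successor. ∎

**Corollary 12.** *Let $\varphi,\psi$ be $\mathrm{RL}^2_{\rm ls}$ sentences with hidden unary predicates $U,V$, respectively. Let $\nu(\mathfrak A)$ be the maximum of $|U|$ over expansions satisfying $\varphi$, and $\nu^*(\mathfrak A)$ the minimum of $|V|$ over expansions satisfying $\psi$. If both are defined and $\nu\le\nu^*$ on all finite structures, then a polynomial-time function lies between them.*

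*Proof.* Add a visible set $D$. Using hidden injections, extend $\varphi$ by $|U|\ge|D|$ and $\psi$ by $|V|<|D|$. The separator of Theorem 10 accepts when $|D|\le\nu$ and rejects when $|D|>\nu^*$. Try one set of each size and return the largest accepted size. ∎

### 5.3 Limits

We encode systems of linear equations over $\mathbb Z_2$ as structures. The elements include equations and occurrences of variables. Each occurrence belongs to exactly one equation, and each equation has at most three occurrences. A unary predicate gives the right-hand sides, and a binary predicate $\mathsf{same}$ relates occurrences of the same variable. There is also a set $D$.

The following two C² sentences both include the membership conditions above.

The sentence $\varphi_{\rm lin}$ assigns bits to the occurrences, equal along $\mathsf{same}$, so that at most $|D|$ equations fail.

The sentence $\psi_{\rm lin}$ uses a hidden predicate $\sim$. It selects some equations, and marks more than $|D|$ of the selected equations with right-hand side 1 as leaders. It requires that:

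- every occurrence is $\sim$-related to its equation;
- the occurrences in selected equations are perfectly matched by pairs that satisfy both $\mathsf{same}$ and $\sim$;
- the selected non-leaders with right-hand side 1 are perfectly matched within $\sim$;
- no two leaders are $\sim$-related.

Suppose that $\sim$ is an equivalence relation. In each class containing a leader, the selected equations sum to $0=1$, so one of them fails. The two sentences therefore have no common finite model in which $\sim$ is an equivalence.

**Proposition 13.** *There are C² sentences with no common finite model that have no separator in the finite-variable infinitary counting logic $C^\omega_{\infty\omega}$. In particular, they have none in fixed-point logic with counting or in full role logic.*

*Proof.* Take $D$ empty and replace $\sim$ by true. On encoded systems, the two sentences then certify solvability and unsolvability, respectively. Atserias, Bulatov and Dawar [2] prove that solvability over $\mathbb Z_2$, with at most three variables per equation, is not definable in $C^\omega_{\infty\omega}$. Our encoding is first-order interpretable in the usual relational one, and $C^\omega_{\infty\omega}$ is closed under such interpretations. It contains fixed-point logic with counting and first-order logic with transitive closure, hence also role logic. ∎

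For the next result, let $d=\lfloor n/3\rfloor$ and $\eta=1/(10\sqrt n)$. A *noise vector* in $\mathbb Z_2^n$ has independent entries, each equal to 1 with probability $\eta$. The *LPN assumption* says that no probabilistic polynomial-time algorithm distinguishes $(G,Gs+e)$ from $(G,u)$ with non-negligible advantage. Here $G\in\mathbb Z_2^{n\times d}$, $s$ and $u$ are uniform, and $e$ is a noise vector. This is the noise regime of Alekhnovich's cryptosystem [1], which our proof uses with many secret keys.

**Theorem 14.** *Under the LPN assumption, no polynomial-time class separates the visible reducts of finite models of $\varphi_{\rm lin}$ from those of finite models of $\psi_{\rm lin}$ in which $\sim$ is an equivalence.*

*Proof.* Put $t=\lceil2\eta n\rceil$, $\rho=\lceil n^{1/4}\rceil$ and $q=4\rho t$. With independent uniform $s_i$ and noise vectors $e_i$, let
$$H=[\,G\mid Gs_1+e_1\mid\dots\mid Gs_q+e_q\,].$$
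Let the columns of $Q$ be the reduced echelon basis of $\mathcal C=\{c:H^{\mathsf T}c=0\}$.

Given $v\in\mathbb Z_2^n$, encode $\rho$ copies of each equation of $Qx=v$. Split each copy into equations of at most three variables, using private auxiliary variables. Take $|D|=\rho t$.

Suppose $v=c+e$, with $c$ uniform in $\mathcal C$ and $e$ a noise vector. With probability $1-o(1)$, the weight of $e$ is at most $t$. The structure then expands to a model of $\varphi_{\rm lin}$.

Suppose instead that $v$ is uniform. Each $e_i$ lies in the column space of $H$, so the equations in its support sum to $0=e_i\cdot v$. The following hold with probability $1-o(1)$.

- The $e_i$ are distinct and nonzero. The bits $e_i\cdot v$ are then pairwise independent, and by Chebyshev's inequality more than $q/4=\rho t$ of them equal 1.
- Each coordinate lies in at most $\rho$ of the supports. Indeed, the mean is $q\eta\le\rho/6$ for large $n$, so by the Chernoff bound the total failure probability is at most $n2^{-\rho}$.

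Using distinct copies of the equations, we obtain more than $|D|$ disjoint contradictory subsystems. The structure therefore expands to a model of $\psi_{\rm lin}$ in which $\sim$ is an equivalence.

A separator thus distinguishes the two distributions of $v$ with advantage $1-o(1)$. Both can be sampled in polynomial time from $H$. By the LPN assumption, applied to the last $q$ columns one at a time, the advantage remains $1-o(1)$ when $H$ is uniform.

For uniform $H$, the space $\mathcal C$ is statistically close to the column space of a uniform $n\times(n-d-q)$ matrix. For large $n$ we have $n-d-q\ge d$. Given an LPN challenge, append uniform columns up to this width, and add a uniform combination of the new columns to the challenge vector. The separator now solves the challenge, a contradiction. ∎

Finite satisfiability of C² with one equivalence relation is decidable [22]. Under the LPN assumption, decidability alone therefore does not account for Theorem 10.

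## 6 Related Work

Role logic and its translation of programs are due to Kuncak and Rinard [19]. The decidability of C² is due to Grädel, Otto and Rosen [11]. Our profiles and links are variants of the star types and message types of Pratt-Hartmann [21], and the use of three groups of targets comes from [10].

Charatonik and Witkowski [6] decide finite satisfiability of C² with two forests. Jeż, Michaliszyn and Witkowski [13] decide it for two-variable logic without counting and with arbitrarily many successors. These are the closest results on the logic. They ask whether some model exists, whereas a summary must classify a given structure in time polynomial in its size.

Ten Cate and Comer [5] survey interpolation, including its failure for first-order logic on finite structures. Jung and Wolter [14] and Kuijer, Tan, Wolter and Zakharyaschev [18] study whether a separator exists within a prescribed two-variable logic. We bound the complexity of a separator that always exists. This question is a uniform counterpart of feasible interpolation in proof complexity [15], where cryptographic limits were introduced by Krajíček and Pudlák [16].

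Definition 2 combines known relaxations. The equations are those of Sherali and Adams [26]. Rational and integer tests are combined in [4], and repeated tests under partial assignments appear in [7, 20, 27]. Our contribution is Theorem 4 and its use with the product property of Lemma 3.

Lemma 7 uses the classical Pfaffian sign of a matching. It treats an integer solution as a notion of cardinality, in the spirit of Euler characteristics of definable sets [17]. Lemma 8 follows the absorbing method [23], and its use of commutators is reminiscent of Barrington's theorem [3].

## 7 Conclusions

A procedure over two-variable role logic with lists can have an NP-complete meaning. For any fixed valid claim about a non-recursive program on finite heaps, the part of that meaning needed for the proof is decidable in polynomial time. It is captured by bounded case analysis, linear programming and linear equations over the integers. We leave open whether the same holds when lists are replaced by branching trees.
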